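# Partially-Compressed Least-Squares with Fewer Rows than Columns: Sharp Limits for the Optimal Value of Well-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial compression represents a least-squares problem by a sketch $\Phi A$ with $m$ rows and the exact vector $A^\top b$. The guarantee of Becker, Kawas, Petrik and Ramamurthy requires $m$ to exceed the number $N$ of columns. We determine how accurately the optimal value can be estimated when $m<N$. We allow every estimator and every sketch that is independent of $A$. The error is the worst case over arbitrarily tall matrices for which $A^\top A$ has its spectrum in $[1/\kappa,1]$.

For fixed $\kappa$ and $k$, and $N^{1-1/k}\ll m\ll N^{1-1/(k+1)}$, the minimax expected relative error converges to $1/T_{k+1}\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_n$ is the Chebyshev polynomial. A stack of $k$ count sketches attains this limit. Unless the residual is known to be small, full compression is two Chebyshev degrees behind. For fixed $\kappa$ and $m/N$ tending to a limit in $(0,1)$, the error is $N^{-\omega/2+o(1)}$ for an explicit harmonic measure $\omega$. The lower bounds come from one family of instances in which $A^\top b$ is exactly Gaussian given a Gaussian sketch.

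## 1 Introduction

Random compression is a standard way to shrink a tall least-squares problem [7]. For $A\in\mathbb R^{M\times N}$ of full column rank, write $H=A^\top A$ and $c=A^\top b$. The uncompressed problem is

$$\min_x\ \tfrac12\|Ax\|^2-b^\top Ax=-\tfrac12 v,\qquad v=\|Ax_{\rm LS}\|^2=c^\top H^{-1}c, \tag{1}$$

where $x_{\rm LS}=H^{-1}c$. We call $v$ the *value*. It is the explained sum of squares, and $\|b\|^2-v$ is the squared residual.

*Full compression* retains $\Phi A$ and $\Phi b$ for a random $\Phi\in\mathbb R^{m\times M}$. Becker et al. [2] study *partial compression*, which retains $P=\Phi A$ and the exact vector $c$ and solves

$$\min_x\ \tfrac12\|Px\|^2-c^\top x. \tag{2}$$

Related estimators appear in [5, 12]. For sub-Gaussian sketches with $m\gtrsim N/\epsilon^2$, Becker et al. show that the solution $\hat x$ satisfies $\|A(\hat x-x_{\rm LS})\|\le\epsilon\|Ax_{\rm LS}\|$ with high probability. By Cauchy–Schwarz, this also gives $|c^\top\hat x-v|\le\epsilon v$. For aggressive compression they propose ridge and robust versions of (2), which they test down to $m=N$.

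We ask how much further the compression can go. Suppose that the spectrum of $H$ lies in $[1/\kappa,1]$ with $\kappa>1$, and put

$$\epsilon_n=1\Big/T_n\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad 1=\epsilon_0>\epsilon_1>\epsilon_2>\cdots .$$

For fixed $\kappa$, a sketch with $o(N)$ rows does not improve the worst-case error of the *solution*, which stays at $\epsilon_1$ (Proposition 1). The optimal error of the *value* instead descends a staircase. It drops from $\epsilon_k$ to $\epsilon_{k+1}$ when $m$ passes $N^{1-1/k}$, and it is asymptotically constant between these thresholds (Theorem 2). Full compression has the same thresholds but is two steps behind, unless the residual is known to be small (Theorem 3). Table 1 gives an example.

| Sketch size | Solution, partial | Value, full | Value, partial |
|---|---|---|---|
| $1\ll m\ll N^{1/2}$ | 0.800 | 0.800 | 0.471 |
| $N^{1/2}\ll m\ll N^{2/3}$ | 0.800 | 0.800 | 0.246 |
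| $N^{2/3}\ll m\ll N^{3/4}$ | 0.800 | 0.471 | 0.125 |
| $N^{3/4}\ll m\ll N^{4/5}$ | 0.800 | 0.246 | 0.062 |

*Table 1: Limiting minimax relative errors for $\kappa=9$. Full compression is given the promise $v\ge\|b\|^2/9$.*

We also follow the error beyond the staircase. Vanishing error is possible with $o(N)$ rows exactly when $\sqrt\kappa=o(\log N)$ (Theorem 4). For fixed $\kappa$ and $m$ a constant fraction of $N$, we find the exact polynomial rate (Theorem 5).

For $m>N$, exact errors of sketched solutions are known [1, 8], as are lower bounds for full compression [8, 12, 15]. For $m<N$, the closest work is that of Kong and Valiant [9]. They estimate explained variance from labelled samples, which for Gaussian data is full compression with a Gaussian sketch. Under a bounded condition number, they give upper and lower bounds of the form $N^{1-\Theta(1/\log(1/\epsilon))}$ on the sample size. Verzelen and Gassiat [16] proved earlier impossibility results for unknown covariance. To our knowledge, these lower bounds identify neither the thresholds nor the limiting errors, and they do not allow the estimator to know $A^\top b$.

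Our upper bounds use Kong and Valiant's idea of combining unbiased moment estimates with polynomial approximation; see also the cycle estimators of [11]. Moment-matching lower bounds go back to [3, 10], and complex-analytic bounds for the resulting extremal problems appear in [13]. Our main new ingredient is the family of instances in Section 2.2, which reduces the lower bound to comparing two explicit Gaussian laws. The second is a variance bound with the sharp exponential dependence on the degree (Lemma 5).

## 2 The Value of Partially-Compressed Least-Squares

When $m<N$, problem (2) is typically unbounded. The robust model of [2] is bounded and reduces to minimizing $\frac12(\|Px\|+\rho\|x\|)^2-c^\top x$. This objective is at least $\frac12\rho^2\|x\|^2-c^\top x$, with equality on $\ker P$. Its estimate of $v$ therefore lies between $\|c_0\|^2/\rho^2$ and $\|c\|^2/\rho^2$, where $c_0$ is the projection of $c$ onto $\ker P$.

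For Gaussian $\Phi$ and $H$ a multiple of the identity, $\mathbb E\|c_0\|^2=(1-m/N)\|c\|^2$. So for a preset $\rho$ and $m=o(N)$, the robust model gives asymptotically the same value for $H=I$ and $H=I/\kappa$. The same argument applies to the ridge model. We therefore allow arbitrary estimators.

**Definition 1 (Schemes and minimax errors).** An instance $(A,b)$ is *admissible* if $I/\kappa\preceq H\preceq I$ and $c\ne0$.

- A *partial scheme* draws $\Phi\in\mathbb R^{m\times M}$ from a law that may depend on $b$ but not on $A$. It outputs a possibly randomized function of $(b,\Phi,\Phi A,A^\top b)$.
- A *full scheme* draws $\Phi$ independently of $(A,b)$. It outputs a possibly randomized function of $(\Phi,\Phi A,\Phi b)$.

Set

$$\mathcal E_{\rm P}=\sup_M\ \inf_{\text{partial schemes}}\ \sup_{\text{admissible }(A,b)}\ \mathbb E\,|\hat v/v-1| .$$

Let $\tau=v/\|b\|^2$ be the explained fraction. Define $\mathcal E_{\rm F}(\tau_0)$ in the same way, using full schemes and admissible instances with $\tau\ge\tau_0$. Define $\mathcal E_{\rm F}^{\rm abs}$ using full schemes, all admissible instances, and the loss $|\hat\tau-\tau|$.

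These errors are nonincreasing in $m$ and nondecreasing in $\kappa$. All limits are taken as $N\to\infty$. We write $f\ll g$ for $f=o(g)$, and $\tilde O$ hides fixed powers of $\log N$. Throughout, $\gamma=m/N$ and $\bar\lambda=1-\lambda$.

### 2.1 Reduction to Gaussian Rows

On tall, randomly rotated instances, any scheme can be simulated from Gaussian samples.

**Lemma 1.** *Fix $m,N$ and $\delta>0$. Let $H\succ0$ and $c,x\in\mathbb R^N$ be random. Given these, let $X\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,H)$ rows. Let $y=Xx+\sigma\xi$, where $\sigma\ge0$ and $\xi$ is an independent standard Gaussian vector. For all large $M$ and $B$, there are random instances $(A,b)$ with the following properties, each holding outside an event of probability $\delta$ under a suitable coupling.*

*(a) For partial schemes: $A^\top A=H$, $A^\top b=c$, and the output is a randomized function of $(X,c)$ determined by the scheme and $B$.*

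*(b) For full schemes: $A^\top A=H$, $x_{\rm LS}=x$, $\|b\|^2=x^\top Hx+\sigma^2$, and the output is a randomized function of $(X,y)$ determined by the scheme.*

*Proof.* For (a), let $Q$ be a uniformly random $(M-1)\times N$ matrix with orthonormal columns. Take

$$b=Be_1,\qquad A=\begin{pmatrix}c^\top/B\\ Q\,(H-cc^\top/B^2)^{1/2}\end{pmatrix}.$$

This is well defined with probability tending to one as $B\to\infty$. Write $\Phi=(\phi,\ CO)$, where $O$ has $m$ orthonormal rows. Then $\Phi A$ is determined by $\Phi$, $c$ and

$$X'=\sqrt M\,OQ\,(H-cc^\top/B^2)^{1/2}.$$

The matrix $OQ$ is independent of $(\Phi,H,c)$ and is distributed as an $m\times N$ corner of a Haar orthogonal matrix. A corner of fixed size, multiplied by $\sqrt M$, converges in total variation to a standard Gaussian matrix [6]. Hence $(H,c,X')\to(H,c,X)$ in total variation as $M,B\to\infty$.

For (b), apply the same argument to

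$$(A,\ b)=Q\begin{pmatrix}H^{1/2}&H^{1/2}x\\0&\sigma\end{pmatrix},$$

where $Q$ is now of size $M\times(N+1)$. ∎

### 2.2 A Conditionally Gaussian Family of Instances

Choose nodes $\lambda_1,\dots,\lambda_r\in(0,1)$ and put

$$t_i=\lambda_i/\bar\lambda_i-\gamma\lambda_i\ \ge\ (1-\gamma)\lambda_i .$$

Let $X\in\mathbb R^{m\times N}$ and $U=(u_1,\dots,u_r)\in\mathbb R^{N\times r}$ have joint density proportional to

$$\exp\Big(-\tfrac12\|X\|_F^2-\tfrac12\|XU\|_F^2-\tfrac N2\sum_i t_i\|u_i\|^2\Big). \tag{3}$$

Both conditional laws are Gaussian:

- Given $U$, the rows of $X$ are independent $\mathcal N(0,H)$, where $H=(I+UU^\top)^{-1}$.
- Given $X$, the $u_i$ are independent $\mathcal N\big(0,\frac1N(S+t_iI)^{-1}\big)$, where $S=X^\top X/N$.

The first fact lets us use $X$ in Lemma 1. By the second, every fixed linear combination of the $u_i$ is Gaussian given $X$. Its covariance will be expressed through

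$$D_s(\lambda)=\lambda(1-\gamma\bar\lambda)+\bar\lambda s=1-(1+\gamma-s)\bar\lambda+\gamma\bar\lambda^2,$$

which satisfies $D_s(\lambda_i)=\bar\lambda_i(s+t_i)$.

**Lemma 2.** *Fix $\delta>0$. Suppose that $m\to\infty$ and $\theta:=(1+\delta)\sqrt\gamma\le1$. Suppose also that $r$, $\max_i1/\lambda_i$ and $\max_i1/\bar\lambda_i$ are $\tilde O(1)$. With probability $1-o(1)$:*

*(a) The matrix $\Gamma=U^\top U$ satisfies $\|\Gamma-\operatorname{diag}(\bar\lambda_i/\lambda_i)\|=\tilde O(N^{-1/2})$.*

*(b) For each of the $m$ nonzero eigenvalues $s$ of $S$, we have $D_s(\lambda)=(1-\theta_1\bar\lambda)(1-\theta_2\bar\lambda)$ for complex numbers with $|\theta_1|,|\theta_2|\le\theta$.*

*Proof.* (a) For $i\ne j$, conditioning on $X$ gives $\mathbb E\Gamma_{ij}^2\le1/(Nt_it_j)$. By Markov's inequality, the off-diagonal part of $\Gamma$ has norm $\tilde O(N^{-1/2})$. Since $U^\top HU=I-(I+\Gamma)^{-1}$, the resolvent identity gives

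$$u_i^\top Hu_i=\frac{\Gamma_{ii}}{1+\Gamma_{ii}}+\tilde O(N^{-1/2}).$$

Given $X$, the variable $\|Xu_i\|^2+Nt_i\Gamma_{ii}$ has law $\chi^2_N$. Given $U$, the variable $\|Xu_i\|^2/u_i^\top Hu_i$ has law $\chi^2_m$. Chebyshev's inequality and a union bound yield, for all $i$,

$$t_i\Gamma_{ii}+\gamma\frac{\Gamma_{ii}}{1+\Gamma_{ii}}=1+\tilde O(N^{-1/2}).$$

As a function of $\Gamma_{ii}$, the left side has slope at least $t_i$ and equals $1$ at $\bar\lambda_i/\lambda_i$. This proves (a).

(b) Write $X=GH^{1/2}$, with $G$ standard Gaussian and independent of $U$. We have $\Pi\preceq H\preceq I$, where $\Pi$ projects onto the orthogonal complement of the range of $U$.

For $n\ge m$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [4]. Apply this with $t=m^{1/4}$ and $n\in\{N-r,N\}$. It gives $|\sqrt s-1|\le(1+o(1))\sqrt\gamma$, and hence

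$$|1+\gamma-s|\le(2+o(1))\sqrt\gamma .$$

The numbers $\theta_1,\theta_2$ are the roots of $z^2-(1+\gamma-s)z+\gamma$, so their moduli are at most $(1+o(1))\sqrt\gamma$. ∎

We now compare two choices of the right-hand side for the same random $H$.

**Theorem 1 (Lower Bound).** *Let $m$ and $\theta$ be as in Lemma 2. Let $\nu^\pm$ be nonnegative weights on nodes $\lambda_1,\dots,\lambda_r\in[\alpha,\beta]\subset(1/\kappa,1)$, with total masses $(1\pm\eta)/2$, where $0\le\eta<1$. Suppose that $r$, $(\alpha-1/\kappa)^{-1}$ and $(1-\beta)^{-1}$ are $\tilde O(1)$. Put*

$$\Delta_j=\sum_i(\nu_i^+-\nu_i^-)\lambda_i\bar\lambda_i^{\,j},\qquad \Lambda=\sum_{j\ge0}(j+1)\theta^j|\Delta_j| .$$

*(i) If $\alpha^{-2}\sqrt N\Lambda\to0$, then $\mathcal E_{\rm P}\ge(1-o(1))\eta-\tilde O(N^{-1/2})$.*

*(ii) If $\eta$ is fixed, $\gamma\to0$ and $\theta^2\sqrt N\Lambda\to0$, then $\mathcal E_{\rm F}^{\rm abs}\ge\frac\eta{1+\eta}-o(1)$. Moreover, $\mathcal E_{\rm F}(\tau_0)\ge\eta-o(1)$ for every fixed $\tau_0<\frac{1-\eta}{1+\eta}$.*

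*Proof.* Consider two centered Gaussian laws whose covariances have common eigenvectors, with eigenvalues $f_l^+$ and $f_l^-$. Put $d_l=(f_l^+-f_l^-)/(f_l^++f_l^-)$. Their squared Hellinger affinity is $\prod_l(1-d_l^2)^{1/2}$, so their total variation distance satisfies

$${\rm TV}^2\le\sum_l d_l^2 . \tag{4}$$

For $s$ as in Lemma 2(b), we have

$$\frac1{D_s(\lambda)}=\sum_{j\ge0}a_j(s)\bar\lambda^j,\qquad |a_j(s)|\le(j+1)\theta^j . \tag{5}$$

Also $s=D_s(0)=(1-\theta_1)(1-\theta_2)$, so $(1-\theta)^2\le s\le4$ and $|s-1|\le3\theta$. For these $s$, and for $s=0$, we have $0<D_s(\lambda_i)\le4$.

*(i) The instances.* Draw $(X,U)$ from (3) and set

$$c^\pm=\sum_i\big(\nu_i^\pm\lambda_i^2/\bar\lambda_i\big)^{1/2}u_i . \tag{6}$$

We have $U^\top H^{-1}U=\Gamma+\Gamma^2$. By Lemma 2(a), with probability $1-o(1)$ both instances are admissible and their values are

$$v^\pm=\tfrac12(1\pm\eta)\big(1+\tilde O(N^{-1/2})\big). \tag{7}$$

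*The observations.* Given $X$, the vector $c^\pm$ is centered Gaussian with covariance $f^\pm(S)/N$, where

$$f^\pm(s)=\sum_i\nu_i^\pm\lambda_i^2/D_s(\lambda_i).$$

On the event of Lemma 2(b), $f^++f^-\ge\alpha^2/4$ at every eigenvalue of $S$. At the eigenvalue zero,

$$|f^+(0)-f^-(0)|=\Big|\sum_j\gamma^j\Delta_j\Big|\le\Lambda .$$

At a nonzero eigenvalue, (5) gives

$$|f^+(s)-f^-(s)|=\Big|\sum_ja_j(s)(\Delta_j-\Delta_{j+1})\Big|\le2\Lambda/\theta .$$

There are $m\le\theta^2N$ nonzero eigenvalues, and $X$ has the same law under both signs. So (4) gives

$${\rm TV}\big((X,c^+),(X,c^-)\big)\le9\alpha^{-2}\sqrt N\Lambda+o(1)=o(1).$$

*The error.* By Lemma 1, we can couple the two instances so that, with probability $1-o(1)$, both are admissible, (7) holds, and the scheme returns the same $\hat v$ on both. On this event,

$$|\hat v-v^+|+|\hat v-v^-|\ge\eta-\tilde O(N^{-1/2}).$$

If the scheme has worst-case expected relative error $E$, then (7) bounds the expectation of the left side over this event by $(1+o(1))E$. This proves (i).

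*(ii)* Set

$$x^\pm=\sum_i(\nu_i^\pm/\bar\lambda_i)^{1/2}u_i,\qquad y^\pm=Xx^\pm+\sigma_\pm\xi,\qquad \sigma_+^2=0,\quad\sigma_-^2=\eta .$$

Since $U^\top HU=I-(I+\Gamma)^{-1}$, the values again satisfy (7). The explained fractions are $1$ and $\frac{1-\eta}{1+\eta}+o(1)$.

Given $X$, the vector $y^\pm$ is centered Gaussian with covariance $h^\pm(XX^\top/N)$, where

$$h^\pm(s)=\sigma_\pm^2+\sum_i\frac{\nu_i^\pm s}{D_s(\lambda_i)}=\frac{1+\eta}2+\sum_i\nu_i^\pm\frac{\lambda_i(s-1+\gamma\bar\lambda_i)}{D_s(\lambda_i)} .$$

Once $\theta\le1/2$, the first expression gives $h^++h^-\ge1/16$ at the eigenvalues. The second expression and (5) give

$$|h^+(s)-h^-(s)|=\Big|\sum_ja_j(s)\big((s-1)\Delta_j+\gamma\Delta_{j+1}\big)\Big|\le4\theta\Lambda .$$

By (4), the distance between the laws of $(X,y^+)$ and $(X,y^-)$ is at most $64\theta^2\sqrt N\Lambda+o(1)=o(1)$. Apply the coupling argument to $v$, and then to $\tau$, whose two values differ by $\frac{2\eta}{1+\eta}+o(1)$. ∎

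The extra factor $\theta^2$ in (ii) accounts for the two steps between full and partial compression. To make $\Lambda$ small, we use a classical choice of weights.

**Lemma 3.** *Let $n\ge0$, $0<\alpha<\beta<1$ and $0\le\eta\le1/T$, where $T=T_n\big(\frac{\beta+\alpha}{\beta-\alpha}\big)$. There are nonnegative weights $\nu^\pm$ of masses $(1\pm\eta)/2$ on $n+1$ nodes in $[\alpha,\beta]$ such that $\Lambda=O((n+1)\theta^n)$ whenever $\theta\le1/2$.*

*Proof.* Take the extremal points of the degree-$n$ Chebyshev polynomial of $[\alpha,\beta]$, or any single point if $n=0$. Let $\ell_i$ be the value at zero of the $i$-th Lagrange basis polynomial. Then $\sum_i\ell_iq(\lambda_i)=q(0)$ whenever $\deg q\le n$.

In particular, $\sum_i\ell_i=1$. The $\ell_i$ alternate in sign, so taking $q$ to be the Chebyshev polynomial gives $\sum_i|\ell_i|=T$. Put $\nu_i^\pm=\frac12(|\ell_i|/T\pm\eta\ell_i)$. Then $\Delta_j=0$ for $j<n$, and $|\Delta_j|\le1$ for every $j$. ∎

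## 3 Efficient Computation of the Value

For a polynomial $p$ and an admissible instance,

$$|c^\top p(H)c-v|\le v\max_{\lambda\in[1/\kappa,1]}|1-\lambda p(\lambda)| . \tag{8}$$

The maximum equals $\epsilon_n$ for the polynomial $p_n$ of degree $n-1$ defined by

$$1-z\,p_n(z)=\epsilon_n\,T_n\Big(\frac{\kappa+1-2\kappa z}{\kappa-1}\Big),$$

with $p_0=0$. It remains to estimate the moments $c^\top H^jc$.

Fix $k$ and let $m'=\lfloor m/k\rfloor$. Let $\Phi_1,\dots,\Phi_k$ be independent Gaussian or count sketches with $m'$ rows, scaled so that $\mathbb E\Phi_i^\top\Phi_i=I$. For both types, expanding the square gives

$$\mathbb E\big(a^\top(\Phi_i^\top\Phi_i-I)w\big)^2\le2\|a\|^2\|w\|^2/m'\qquad\text{for all fixed }a,w. \tag{9}$$

> **Algorithm 1: Value from partially-compressed data**
>
> **Input:** $c$, and $P_i=\Phi_iA$ for $i=1,\dots,k$.
>
> 1. Write $p_{k+1}(z)=\sum_{j=0}^k\pi_jz^j$ and set $w_0=c$.
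> 2. For $j=1,\dots,k$, set $w_j=P_j^\top(P_jw_{j-1})$.
> 3. Return $\hat v=\sum_{j=0}^k\pi_j\,c^\top w_j$.

With count sketches, the input is formed in one pass over the rows of $(A,b)$. The total time is $O(k\cdot{\rm nnz}(A)+mN)$. No assumption on coherence is needed.

**Lemma 4.** *Fix $k$ and $\kappa$, and let $N^{1-1/k}\ll m\le N$. Uniformly over admissible instances:*

*(a) Algorithm 1 satisfies $\mathbb E|\hat v-v|\le(\epsilon_{k+1}+o(1))v$.*

*(b) There is a full scheme with $\mathbb E|\hat v-c^\top p_{k-1}(H)c|=o(\|b\|^2)$.*

Part (b) is essentially due to Kong and Valiant [9]. We include it because the same argument proves both parts.

*Proof.* (a) Write $P_i^\top P_i=H+F_i$. By (9), for fixed $a$ and $w$,

$$\mathbb E(a^\top F_iw)^2\le2\|a\|^2\|w\|^2/m',\qquad \mathbb E\|F_iw\|^2\le(2N/m')\|w\|^2 .$$

Expand $c^\top w_j-c^\top H^jc$ into $2^j-1$ products. In a product with $l\ge1$ factors $F_i$, apply the first bound to the leftmost such factor and the second bound to the others. By independence, the product has second moment $O(N^{l-1}m^{-l}\|c\|^4)$. This is $o(v^2)$, because $l\le k$ and $\|c\|^2\le v$. Now use (8).

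(b) The case $k=1$ is trivial. Let $\Sigma$ be the Gram matrix of $(A,b)$, let $e=e_{N+1}$, and let $\Pi=I-ee^\top$. With $j\ge2$ factors $\Sigma$,

$$e^\top\Sigma\,\Pi\,\Sigma\cdots\Pi\,\Sigma e=c^\top H^{j-2}c .$$

For $2\le j\le k$, replace the factors $\Sigma$ by the Gram matrices of $\Phi_i(A,b)$. The resulting estimator is quadratic in $b$, so we may assume $\|b\|=1$. Then $\|\Sigma\|\le2$, and the expansion in (a) applies. ∎

Splitting the rows into groups is wasteful when the degree grows with $N$. In that case, let $\Phi$ have independent $\mathcal N(0,1/m)$ entries, and let $x_1,\dots,x_m$ be the rows of $\sqrt m\,\Phi A$. For $p(z)=\sum_j\pi_jz^j$, define

$$\hat v_p=\sum_j\frac{\pi_j}{(m)_j}\sum_{i_1,\dots,i_j\ \rm distinct}c^\top x_{i_1}x_{i_1}^\top\cdots x_{i_j}x_{i_j}^\top c, \tag{10}$$

where $(m)_j=m(m-1)\cdots(m-j+1)$. We make no running-time claim for (10).

**Lemma 5.** *Let $m\le N$, and let $p$ be a real polynomial of degree at most $k\le\sqrt m$. For every admissible instance,*

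$$\mathbb E|\hat v_p/v-1|\le\max_{\lambda\in[1/\kappa,1]}|1-\lambda p(\lambda)|+\frac{4k}{\sqrt N}\max_{|z-1|=\sqrt{N/m}}|p(z)| .$$

The proof is in Appendix A.

## 4 Optimal Approximation Error Bounds

We first show that no estimator improves the worst-case solution with $o(N)$ rows. This covers the ridge and robust models under any tuning rule based on the compressed data.

**Proposition 1.** *Fix $\kappa>1$ and let $m=o(N)$. The minimax error of partial schemes under the loss $\|A(\hat x-x_{\rm LS})\|/\|Ax_{\rm LS}\|$ converges to $\epsilon_1=\frac{\kappa-1}{\kappa+1}$.*

*Proof.* The estimate $\hat x=\frac{2\kappa}{\kappa+1}c$ has error at most $\epsilon_1$ and uses no sketch.

For the lower bound we may assume $m\to\infty$. Use (3) with two fixed nodes $\alpha<\beta$ in $(1/\kappa,1)$, and give them the weights $\frac\beta{\alpha+\beta}$ and $\frac\alpha{\alpha+\beta}$. Let $c_1,c_2$ be the two summands of (6), and put $c=c_1+c_2$ and $z=c_1-c_2$. By Lemma 2(a), in probability,

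$$v\to1,\qquad z^\top H^{-1}z\to1,\qquad z^\top x_{\rm LS}\to\frac{\beta-\alpha}{\beta+\alpha}.$$

Given $X$, the vector $c_i$ has covariance $f_i(S)/N$. Here $f_i$ is bounded on $[0,\infty)$, and $f_i(0)=\frac{\alpha\beta}{\alpha+\beta}+O(\gamma)$. Given $(X,c)$, the vector $z$ is therefore Gaussian, with covariance of norm $O(1/N)$ and mean $\frac{f_1-f_2}{f_1+f_2}(S)\,c$. Since $S$ has rank $m$, this mean has expected squared norm $O(\gamma)$.

It follows that $z^\top\hat x=o_P(1)\|\hat x\|$ for every randomized function $\hat x$ of $(X,c)$. Let $E=\|H^{1/2}(\hat x-x_{\rm LS})\|$. On admissible instances, $\|\hat x\|\le\sqrt\kappa(E+\sqrt v)$. Cauchy–Schwarz now gives

$$(1+o_P(1))E\ \ge\ z^\top(x_{\rm LS}-\hat x)\ \ge\ \frac{\beta-\alpha}{\beta+\alpha}-o_P(1)(1+E).$$

Apply Lemma 1, and let $\alpha\downarrow1/\kappa$ and $\beta\uparrow1$. ∎

The value, in contrast, improves at every threshold $N^{1-1/k}$.

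**Theorem 2 (Partial Compression).** *Fix $\kappa>1$ and an integer $k\ge1$. If $N^{1-1/k}\ll m\ll N^{1-1/(k+1)}$, then*

$$\mathcal E_{\rm P}\to\epsilon_{k+1}.$$

*Consequently, for fixed $\epsilon\in(\epsilon_{k+1},\epsilon_k)$, the least $m\ge1$ with $\mathcal E_{\rm P}\le\epsilon$ is $\Theta(N^{1-1/k})$.*

*Proof.* Lemma 4(a) gives the upper bound.

For the lower bound, fix $[\alpha,\beta]\subset(1/\kappa,1)$ and take $\theta=2\sqrt\gamma$. Apply Lemma 3 with $n=k+1$ and $\eta=1/T$. Then

$$N\Lambda^2=O(m^{k+1}/N^k)\to0 .$$

Theorem 1(i) gives $\liminf\mathcal E_{\rm P}\ge1/T_{k+1}\big(\frac{\beta+\alpha}{\beta-\alpha}\big)$. Let $\alpha\downarrow1/\kappa$ and $\beta\uparrow1$.

Finally, suppose that the ratio of the least $m$ to $N^{1-1/k}$ tended to infinity or to zero along a subsequence. By monotonicity in $m$, this would contradict the limit for $k$ or for $k-1$, respectively. The second case cannot occur when $k=1$. ∎

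**Theorem 3 (Full Compression).** *Let $\kappa$, $k$ and $m$ be as in Theorem 2, and fix $\tau_0\in(0,1)$. Then*

$$\mathcal E_{\rm F}(\tau_0)\to\min\Big\{\epsilon_{k-1},\ \frac{1-\tau_0}{1+\tau_0}\Big\},\qquad \mathcal E_{\rm F}^{\rm abs}\to\frac{\epsilon_{k-1}}{1+\epsilon_{k-1}} .$$

*Proof.* Fix $0<\eta<\epsilon_{k-1}$. Lemma 3 applies with $n=k-1$ on a sufficiently large interval $[\alpha,\beta]\subset(1/\kappa,1)$. With $\theta=2\sqrt\gamma$, we get

$$\theta^2\sqrt N\Lambda=O(\sqrt N\theta^{k+1})\to0 .$$

Both lower bounds follow from Theorem 1(ii) by taking the supremum over the permitted $\eta$.

For the upper bounds, let $\hat v$ be as in Lemma 4(b). When $\tau\ge\tau_0$, its relative error is at most $\epsilon_{k-1}+o(1)$ by (8). By (9), the alternative estimate $\frac{2\tau_0}{1+\tau_0}\|\Phi_1b\|^2$ has relative error at most $\frac{1-\tau_0}{1+\tau_0}+o(1)$.

Finally, put $\epsilon=\epsilon_{k-1}$ and $\tilde\tau=\hat v/\|\Phi_1b\|^2$. Uniformly over admissible instances, $|\tilde\tau-\tau|\le\epsilon\tau+o_P(1)$. Hence $(\tilde\tau+\epsilon)/(1+\epsilon)$, clipped to $[0,1]$, has expected absolute error at most $\epsilon/(1+\epsilon)+o(1)$. ∎

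Both bounds on $\mathcal E_{\rm F}^{\rm abs}$ hold for $m$ independent samples from a Gaussian linear model. The second limit is therefore also the minimax error for the problem of [9] with Gaussian data whose covariance has its spectrum in $[1/\kappa,1]$.

When the condition number grows, the steps merge into a smooth curve.

**Theorem 4 (Growing Condition Number).** *Let $m=o(N)$ and $K=\log N/\log(N/m)$. If $K\to\infty$ and $K/\sqrt\kappa\to x\in(0,\infty)$, then*

$$\mathcal E_{\rm P}\to1/\cosh(2x).$$

*If $\sqrt\kappa=o(\log N)$, then $\mathcal E_{\rm P}\to0$ for some $m=o(N)$. If $\sqrt\kappa=\Omega(\log N)$, then $\mathcal E_{\rm P}\to1$ for every $m=o(N)$.*

*Proof.* Put $R=\sqrt{N/m}$. Then $R\to\infty$, $R^K=\sqrt N$ and $K=o(\log N)$. Fix $\delta\in(0,1)$, and recall that

$$T_n\Big(\frac{\kappa+1}{\kappa-1}\Big)=\cosh\Big(n\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

For the upper bound, take $n=\lfloor(1-\delta)K\rfloor$. Since $|T_n(z)|\le(2|z|+1)^n$, on the circle $|z-1|=R$ we have

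$$|p_n(z)|\le(CR)^n\le N^{(1-\delta)/2+o(1)}$$

for an absolute constant $C$. Lemma 5 gives $\limsup\mathcal E_{\rm P}\le1/\cosh(2(1-\delta)x)$.

For the lower bound, apply Lemma 3 with $n=\lceil(1+\delta)K\rceil$, $[\alpha,\beta]=[(1+\delta)/\kappa,\,1-\delta]$ and $\eta=1/T$. Take $\theta=2/R$. We have $\kappa=\tilde O(1)$ and $\Lambda\le N^{-(1+\delta)/2+o(1)}$. Theorem 1(i) gives

$$\liminf\mathcal E_{\rm P}\ge1/\cosh\big(2x(1+\delta)^{3/2}(1-\delta)^{-1/2}\big).$$

Let $\delta\to0$.

If $\sqrt\kappa=o(\log N)$, choose $m$ so that $\sqrt\kappa\ll K\ll\log N$. Compare with the larger condition number $(K/x)^2$ and let $x\to\infty$.

If $\sqrt\kappa=\Omega(\log N)$, first increase $m$ so that $K\to\infty$ while $m=o(N)$. Compare with the smaller condition number $(K/x)^2$ and let $x\to0$. The estimate $\hat v=0$ shows that $\mathcal E_{\rm P}\le1$. ∎

It remains to treat $m$ proportional to $N$. For $R>1$ and $0<\alpha<\beta\le1$, consider the slit disk $\{|z-1|<R\}\setminus[\alpha,\beta]$. Let $\omega(R,\alpha,\beta)\in(0,1)$ be the harmonic measure of its outer circle at the point $0$.

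The map $J(z)=\frac{1-z}R+\frac R{1-z}$ sends the slit disk onto the complement of $[-2,2]\cup[J(\alpha),J(\beta)]$. The standard formula for two intervals gives

$$\omega(R,\alpha,\beta)=\frac{\int_{J(0)}^{J(\alpha)}\psi(x)\,dx}{\int_2^{J(\alpha)}\psi(x)\,dx},\qquad \psi(x)=\Big[(x^2-4)\Big(1-\frac x{J(\alpha)}\Big)\Big(1-\frac x{J(\beta)}\Big)\Big]^{-1/2},$$

where $J(1)=\infty$. In particular, $\omega$ is continuous in its three arguments.

**Theorem 5 (Proportional Compression).** *Fix $\kappa>1$ and let $m/N\to\gamma_0\in(0,1)$. Then*

$$\mathcal E_{\rm P}=N^{-\omega/2+o(1)},\qquad \omega=\omega(\gamma_0^{-1/2},\,1/\kappa,\,1).$$

The proof is in Appendix B. As $\gamma_0\uparrow1$, the circle reaches the origin and the exponent approaches the usual sampling exponent $1/2$.

## 5 Conclusion

For well-conditioned problems, partial compression carries information about the optimal value far below $m=N$, even where it no longer improves the worst-case solution. We determined the limiting error between consecutive thresholds $N^{1-1/k}$, the range of condition numbers for which $o(N)$ rows suffice, and the exponent when $m$ is a constant fraction of $N$. The advantage of keeping $A^\top b$ exact, observed by Becker et al., takes a precise form for the value: it is two Chebyshev degrees when large residuals are allowed.

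Our lower bounds use very tall matrices and, for partial compression, large residuals. We have not determined the optimal error of partial compression under a promise that the residual is small. The limiting error inside the windows $m=\Theta(N^{1-1/k})$ also remains open.

## Appendix A: Proof of Lemma 5

Put $R=\sqrt{N/m}\ge1$ and $h=H^{-1/2}c$, so that $\|h\|^2=v$. Write $x_i=H^{1/2}\xi_i$ with $\xi_i$ standard Gaussian, and let $E_i=\xi_i\xi_i^\top-I$.

The circle $|z-1|=R$ encloses the spectrum of $H$. On this circle, $W=H(zI-H)^{-1}$ satisfies

$$\|W\|\le\sup_{0<\lambda\le1}\frac\lambda{R-1+\lambda}=\frac1R .$$

Substitute $x_ix_i^\top=H+H^{1/2}E_iH^{1/2}$ in (10), and group the terms by their number $l$ of factors $E_i$. This gives

$$\hat v_p-c^\top p(H)c=\frac1{2\pi \mathrm i}\oint_{|z-1|=R}p(z)\sum_{l=1}^kY_l(z)\,dz, \tag{11}$$

where

$$Y_l=\frac1{(m)_l}\sum_{i_1,\dots,i_l\ \rm distinct}y(i_1,\dots,i_l),\qquad y(i_1,\dots,i_l)=h^\top WE_{i_1}W\cdots E_{i_l}Wh .$$

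To verify (11) for $p=z^j$, enlarge the contour and expand $(zI-H)^{-1}=\sum_{a\ge0}H^az^{-a-1}$. The residue selects all ways of placing $j-l$ factors $H$ in the $l+1$ gaps.

Terms with different index sets are orthogonal. Hence the $Y_l$ are orthogonal, and

$$\mathbb E|Y_l|^2=\frac1{(m)_l}\sum_{\sigma\in S_l}\mathbb E\Big[y(1,\dots,l)\,\overline{y(\sigma(1),\dots,\sigma(l))}\Big].$$

Use the identity $\mathbb E[(E_i)_{ab}(E_i)_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$. The sum then has $2^l\,l!$ terms. Each term identifies the $2l$ index positions of the matrices $E_i$ in the first product with those in the second.

In each product, match the positions that are joined by a factor $W$, and also match the two end positions. After the identification, we have two perfect matchings $\mathfrak m,\mathfrak m'$ of the same $2l$ positions, with $\mathfrak m$ fixed. Let ${\rm cyc}(\mathfrak m')$ be the number of cycles in their union.

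The corresponding term is a product of two quadratic forms in $h$ and at most ${\rm cyc}(\mathfrak m')-1$ traces. It contains $2l+2$ factors $W$ or $\overline W$ in total. Its modulus is therefore at most

$$v^2R^{-2l-2}N^{{\rm cyc}(\mathfrak m')-1}.$$

A term is determined by $\mathfrak m'$ and the position at which the second product starts. So each $\mathfrak m'$ occurs at most $2l$ times. By Wick's formula,

$$\sum_{\mathfrak m'}N^{{\rm cyc}(\mathfrak m')}=\mathbb E\|\xi_1\|^{2l}=N(N+2)\cdots(N+2l-2).$$

Since $l^2\le m\le N$, we obtain

$$\mathbb E|Y_l|^2\le\frac{2l\,v^2}{NR^2}\prod_{i=0}^{l-1}\frac{1+2i/N}{1-i/m}\le\frac{2l\,v^2}{NR^2}\,e^{2l^2/m}\le\frac{2e^2l\,v^2}{NR^2}.$$

Thus $\sum_lY_l(z)$ has $L^2$ norm at most $4kv/(R\sqrt N)$. The contour in (11) has length $2\pi R$. Combining this bound with (8) proves the lemma. ∎

## Appendix B: Proof of Theorem 5

Let $R_0=\gamma_0^{-1/2}>1$. Write $\|q\|_R$ for the maximum of $|q|$ on $|z-1|=R$.

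**Lower bound.** Fix $R\in(1,R_0)$ and $[\alpha,\beta]\subset(1/\kappa,1)$, and put $\omega'=\omega(R,\alpha,\beta)$. Choose $\delta>0$ so that $\theta=(1+\delta)\sqrt\gamma$ satisfies $\limsup\theta R<1$.

The two-constants theorem [14] gives, for every polynomial $q$,

$$|q(0)|\le\Big(\max_{[\alpha,\beta]}|q|\Big)^{1-\omega'}\|q\|_R^{\omega'} .$$

With $\zeta=N^{-1/2}/\log N$, it follows that

$$\zeta^{\omega'}|q(0)|\le\max_{[\alpha,\beta]}|q|+\zeta\|q\|_R .$$

By the Hahn–Banach theorem, a linear functional bounded by a sum of two seminorms splits into two functionals, each bounded by one of them. Hence there is a signed measure $\nu$ on $[\alpha,\beta]$, of total variation at most one, such that

$$\Big|\int q\,d\nu-\zeta^{\omega'}q(0)\Big|\le\zeta\|q\|_R \tag{12}$$

for all real polynomials $q$ of degree at most $n=\lceil\log^2N\rceil$. By Carathéodory's theorem, we may take $\nu$ to have at most $n+2$ atoms.

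Let $\nu^\pm$ be its positive and negative parts. Add equal mass to both at one node, so that their masses sum to one. Taking $q=1$ in (12) shows that the masses are $(1\pm\eta)/2$, with $\eta=\zeta^{\omega'}+O(\zeta)$.

Taking $q=\lambda\bar\lambda^j$ gives $|\Delta_j|\le\zeta(1+R)R^j$ for $j<n$. For $j\ge n$ we use $|\Delta_j|\le1$. Therefore $\Lambda=O(\zeta)$ and $\sqrt N\Lambda\to0$. Since $\omega'<1$, Theorem 1(i) gives

$$\mathcal E_{\rm P}\ge(1-o(1))\zeta^{\omega'}-\tilde O(N^{-1/2})=N^{-\omega'/2-o(1)} .$$

Let $R\uparrow R_0$, $\alpha\downarrow1/\kappa$ and $\beta\uparrow1$.

**Upper bound.** Fix $R_0<R_1<R_2<R$, put $\omega'=\omega(R,1/\kappa,1)$, and fix $0<\delta<\omega'$. Let $\varphi$ map $\{|z-1|<R\}\setminus[1/\kappa,1]$ conformally onto an annulus $\{1<|w|<L\}$, with the slit corresponding to the inner circle. The harmonic measure of the outer circle is $\log|\varphi|/\log L$, so $|\varphi(0)|=L^{\omega'}$.

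Let $n$ be the least integer with $L^n\ge\sqrt N$, and put $F=(\varphi/\varphi(0))^n$. Then $F(0)=1$, and $|F|=O(N^{(1-\omega')/2})$ throughout the slit disk.

Choose a fixed contour $\mathcal C$ around the slit, with $0$ outside it, close enough to the slit that $|\varphi|\le L^\delta$ on $\mathcal C$. On this contour, $|F|=O(N^{(\delta-\omega')/2})$. For $|z-1|<R_2$, define

$$g(z)=\frac1{2\pi \mathrm i}\oint_{|w-1|=R_2}\frac{F(w)}{w-z}\,dw .$$

Deforming the contour to $\mathcal C$ gives

$$\max_{[1/\kappa,1]}|g|=O(N^{(\delta-\omega')/2}),\qquad g(0)=1+O(N^{(\delta-\omega')/2}).$$

The $j$-th Taylor coefficient of $g$ at $1$ is $O(N^{(1-\omega')/2}R_2^{-j})$. Truncating the series at degree $k=\lceil\log^2N\rceil$ therefore changes $g$ by $O(1/N)$ on $|z-1|\le R_1$.

Divide the truncated series by its value at zero, and take the real parts of the coefficients. This gives a real polynomial $q$ with

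$$q(0)=1,\qquad \max_{[1/\kappa,1]}|q|=O(N^{(\delta-\omega')/2}),\qquad \|q\|_{R_1}=O(N^{(1-\omega')/2}).$$

Apply Lemma 5 to $p(z)=(1-q(z))/z$. For large $N$, the circle $|z-1|=\sqrt{N/m}$ lies inside $|z-1|\le R_1$ and stays a fixed distance from the origin. Therefore

$$\mathcal E_{\rm P}=O(N^{(\delta-\omega')/2})+O(kN^{-\omega'/2}).$$

Let $\delta\downarrow0$ and $R\downarrow R_0$. By the continuity of $\omega$, the upper and lower exponents agree. ∎
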